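\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fL}{\mathfrak{L}}
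\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}

\title{A strong comparison principle in the Wasserstein space\\
for the optimal control of the Kushner--Stratonovich equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hamilton--Jacobi--Bellman (HJB) equation on $\cP_2(\Rd)$ for a controlled Kushner--Stratonovich equation with bounded Lipschitz coefficients and correlated noise. The comparison theorem of Wan and Xiong states that a bounded Lipschitz subsolution lies below a bounded Lipschitz supersolution. We prove the strong form of this statement for semicontinuous functions of at most linear growth: either the inequality is strict at every measure, or the two functions coincide. We use two additional assumptions. The first is a Lie-algebraic density condition on the observation function and the correlated noise. It holds on a dense $G_\delta$ set of smooth coefficients, for every $d$, whenever the observation has dimension $q\ge2$. The second is that, at one point of $\Rd$, no control value makes the uncorrelated noise vanish. The second assumption is necessary, and for $d=q=1$ strong comparison fails on an open set of coefficients. The method also applies without discounting. If in addition the drift is confining, any continuous subsolution and any continuous supersolution of the undiscounted equation differ by a constant.
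\end{abstract}

\section{Introduction}

\subsection{Main result}

The subject of this paper is a \emph{strong comparison theorem} (Theorem~\ref{thm:main}) for the HJB equation
\begin{equation}\label{eq:HJB}
 \lambda u(\mu)-\inf_{\gamma\in\Gamma}\big\{L(\mu,\gamma)+\sA^\gamma u(\mu)\big\}=0
 \quad\text{in }\cP_2(\Rd),\qquad \lambda\ge0,
\end{equation}
where $\sA^\gamma$ is the generator of the controlled Kushner--Stratonovich (K-S) equation:
\begin{gather*}
 \sA^\gamma u(\mu)=\mu\Big(\sL^\gamma\frac{\delta u}{\delta\mu}\Big)
 +\frac12\sum_{j=1}^q\mu\otimes\mu\Big[\big(D_j-\mu(h_j)\big)\otimes\big(D_j-\mu(h_j)\big)\frac{\delta^2u}{\delta\mu^2}\Big],\\
 \sL^\gamma=b\cdot\nabla+\tfrac12\operatorname{Trace}(a\nabla^2),\qquad
 a=\sigma^1\sigma^{1,\top}+\sigma^2\sigma^{2,\top},\qquad
 D_j=\sigma^2_j\cdot\nabla+h_j .
\end{gather*}
Here $b(x,\gamma)$ is the drift of the signal and $\sigma^1(x,\gamma)$ is its uncorrelated noise coefficient. The vectors $\sigma^2_j(x)$ are the columns of the correlated noise coefficient, and $h(x)\in\R^q$ is the observation function.

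For $\lambda=1$ and bounded Lipschitz coefficients, the main theorem of Wan and Xiong \cite[Theorem 5.1]{WX} states that $u^1\le u^2$ for every bounded $\cW_1$-Lipschitz subsolution $u^1$ and supersolution $u^2$. We determine where equality can occur. For $\lambda>0$ and semicontinuous $u^1,u^2$ of at most linear growth, we prove that
\begin{equation}\label{eq:SCP}
 \text{either}\quad u^1<u^2\ \text{ on all of }\cP_2(\Rd),\qquad\text{or}\quad u^1\equiv u^2,
\end{equation}
under two further conditions:
\begin{itemize}
\item the operators $D_1,\dots,D_q$ generate all smooth compactly supported first-order operators, in the sense of Definition~\ref{def:L};
\item there is a point $x_0$ such that $\sigma^1(x_0,\gamma)\neq0$ for all $\gamma$.
\end{itemize}
Thus contact at one measure spreads to the whole infinite-dimensional space, although the second-order part of $\sA^\gamma$ has rank at most $q$.

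The first condition involves only $(\sigma^2,h)$. For $q\ge2$ it holds on a dense $G_\delta$ subset of $C_b^\infty$ (Theorem~\ref{thm:generic}). The second condition is necessary. Hence, for generic $(\sigma^2,h)$ with $q\ge2$, we obtain an exact criterion for strong comparison (Corollary~\ref{cor:iff}). For $d=q=1$, \eqref{eq:SCP} fails on an open set of pairs $(\sigma^2,h)$, even when $\sigma^1=1$ (Proposition~\ref{prop:q1}).

We also treat explicit models with invertible $\sigma^1$ and constant or zero $\sigma^2$. For $\lambda=0$ and a confining drift, the same assumptions give a Liouville theorem for continuous sub- and supersolutions (Corollary~\ref{cor:Liouville}).

\subsection{Previous results}

HJB equations for the controlled Zakai equation were first treated in Hilbert spaces of densities \cite{Li,GS}. On the Wasserstein space, uniqueness for $h=0$ was obtained by lifting in \cite{BCFP}, and by doubling variables with a Fourier metric in \cite{BEZ}. The latter result was extended to semicontinuous solutions in \cite{BEHZ1}. The paper \cite{WX} allows $h\ne0$. More recently, Bayraktar, Ekren, He and Zhang \cite{BEHZ2} proved comparison for semicontinuous solutions on $\cP_2(\R)$ with smooth state- and law-dependent common noise. They also discuss the linear filtering equations of \cite{Ma}. In these works the conclusion is uniqueness or the weak inequality $u^1\le u^2$; see Table~\ref{tab}.

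\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|c|c|}
\hline
Reference & $h\neq0$ & State-dependent $\sigma^2$ & Semicontinuous & Strong comparison\\
\hline
\cite{BCFP} & No & Yes & No & No\\
\cite{BEZ} & No & No & No & No\\
\cite{WX} & Yes & Yes & No & No\\
\cite{BEHZ1} & No & No & Yes & No\\
\cite{BEHZ2} & See text & Yes ($d=1$) & Yes & No\\
This paper & Yes & Yes & Yes & Under Hypothesis~\ref{hyp:H}\\
\hline
\end{tabular}
\caption{Results for partially observed control on the Wasserstein space.}\label{tab}
\end{table}

In finite dimensions, the propagation of maxima along the noise vector fields goes back to Bony \cite{Bo} and to Stroock and Varadhan \cite{SV1}. Strong comparison and Liouville theorems for fully nonlinear operators are proved in \cite{BG,BCe}. In filtering, a support theorem is given in \cite{CM}, and Lie algebras are used in \cite{OP} to exclude finite-dimensional filters. We know of no earlier strong comparison principle for \eqref{eq:HJB}. For undiscounted problems, relative value functions are constructed in \cite{Bor} under partial observation and in \cite{FR} for McKean--Vlasov control. Our result for $\lambda=0$ concerns uniqueness only.

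\subsection{Comments on the proof}

We do not double variables, and we use none of the estimates of \cite{WX}. We first turn the viscosity inequalities into inequalities along controlled filters. This gives $u^1\le u^2$. It also shows that the contact set is \emph{viable}: some control keeps the filter in it.

A viable set is invariant under the flows of $D_1,\dots,D_q$, because no control can offset a large increment of the observation over a short time. The density condition then allows us to reweight a measure in the set and to move its atoms. These operations cannot create atoms. New atoms come from $\sigma^1$, which separates conditionally independent copies of the signal.

Genericity is proved by adding to $D_2$ a small, rapidly oscillating term. Repeated brackets with $D_1$ amplify this term, and one more bracket removes the oscillation. The result is related to the generic controllability theorems for one point \cite{Lo} and for finite ensembles of points \cite{AS}. Here we need uniform approximation, since the measures may be diffuse.

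Section~\ref{sec:model} describes the model, and Section~\ref{sec:visc} proves the optimality inequalities. Section~\ref{sec:prop} studies viable sets and ends with a maximum principle. Section~\ref{sec:comp} proves the strong comparison theorem. Section~\ref{sec:app} contains the genericity theorem, examples and counterexamples.

\section{The separated problem and the K-S equation}\label{sec:model}

We write $\mu(\phi)=\int\phi\dd\mu$. The space $\cP(\Rd)$ carries the weak topology. The space $\cP_2=\cP_2(\Rd)$ always carries the topology of $\cW_1$. Put
\[
 \cV(\mu)=1+\int|x|^2\dd\mu(x),\qquad K_R=\{\cV\le R\}.
\]
The set $K_R$ is compact, and the two topologies agree on it. By $C_b^\infty$ we mean the Fr\'echet space of smooth functions that are bounded together with all their derivatives. Constants $C$ may change from line to line.

The coefficients $b,\sigma^1,\sigma^2,h$ take values in $\Rd$, $\R^{d\times d}$, $\R^{d\times q}$ and $\R^q$. The next two hypotheses are in force throughout.

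\begin{hypothesis}\label{hyp:coef}
$\Gamma$ is a compact metric space. The coefficients $b(x,\gamma)$, $\sigma^1(x,\gamma)$, $\sigma^2(x)$ and $h(x)$ are bounded, continuous, and Lipschitz in $x$ uniformly in $\gamma$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:L}
$L$ is continuous on $\cP_2\times\Gamma$, and $|L|\le C\cV^{1/2}$.
\end{hypothesis}

We use relaxed controls. For $m\in\bar\Gamma:=\cP(\Gamma)$, define $b(x,m)$, $a(x,m)$ and $L(\mu,m)$ by integration against $m$, and set
\[
 \sigma^1(x,m)=\Big(\int\sigma^1\sigma^{1,\top}(x,\gamma)\dd m(\gamma)\Big)^{1/2}.
\]
This function is Lipschitz in $x$, uniformly in $m$. To see this, apply the inequality $\||S|-|S'|\|_{HS}\le\sqrt2\|S-S'\|_{HS}$ of \cite{AY} to the operators $\xi\mapsto\sigma^{1,\top}(x,\cdot)\xi$ from $\Rd$ to $L^2(m;\Rd)$. The infimum in \eqref{eq:HJB} is the same over $\Gamma$ and over $\bar\Gamma$.

A \emph{control} consists of a filtered space $(\Omega,\cG,(\cG_t),\Q)$ satisfying the usual conditions, a $q$-dimensional $(\cG_t)$-Brownian motion $Y$, and a progressive $\bar\Gamma$-valued process $\gamma$; compare \cite{FP}. Given $\mu\in\cP_2$, take the product with a space carrying $X_0\sim\mu$ and an independent $d$-dimensional Brownian motion $B$. We write $\E$ for expectation on the product. Solve
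\begin{equation}\label{eq:XZ}
\begin{aligned}
 \mathrm dX_t&=(b-\sigma^2h)(X_t,\gamma_t)\dd t+\sigma^1(X_t,\gamma_t)\dd B_t+\sigma^2(X_t)\dd Y_t,\\
 \mathrm dZ_t&=Z_t\,h(X_t)\cdot\mathrm dY_t,\qquad Z_0=1,
\end{aligned}
\end{equation}
and set
\begin{equation}\label{eq:rho}
 \rho_t(\phi)=\E[Z_t\phi(X_t)\mid\cG],\qquad \pi_t=\rho_t/\rho_t(1).
\end{equation}
By the reference probability method \cite{BC}, $\rho$ solves the Zakai equation
\begin{equation}\label{eq:Zakai}
 \mathrm d\rho_t(\phi)=\rho_t(\sL^{\gamma_t}\phi)\dd t+\sum_j\rho_t(D_j\phi)\dd Y^j_t,
 \qquad \rho_0=\mu,\quad \phi\in C_c^\infty(\Rd).
\end{equation}
On each $\cG_T$, let $\PP^\mu=\rho_T(1)\Q$, with expectation $\E^\mu$. This probability is equivalent to $\Q$. Under it, $\beta=Y-\int_0^\cdot\pi_s(h)\dd s$ is a Brownian motion, and $\pi$ solves the K-S equation
\begin{equation}\label{eq:KS}
 \mathrm d\pi_t(\phi)=\pi_t(\sL^{\gamma_t}\phi)\dd t+S(\pi_t,\phi)\cdot\mathrm d\beta_t,
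 \qquad S_j(\mu,\phi)=\mu(D_j\phi)-\mu(h_j)\mu(\phi).
\end{equation}

We use three standard consequences of \eqref{eq:XZ}--\eqref{eq:rho}.
\begin{itemize}
\item \emph{Moments.} For every control,
\begin{equation}\label{eq:mom}
 \E^\mu\cV(\pi_t)\le C\big(\cV(\mu)+t^2\big).
\end{equation}
\item \emph{Flow property.} After time $s$, $\pi$ is the filter started from $\pi_s$ with the shifted control.
\item \emph{Stability.} If $\mu_n\to\mu$ weakly and $\gamma^n\to\gamma$ in $\mathrm dt\otimes\Q$-measure, then $\rho^n_t(\phi)\to\rho_t(\phi)$ in $L^1(\Q)$ for all $\phi\in C_b$.
\end{itemize}

\begin{lemma}\label{lem:Fatou}
Let $(\mu_n,\gamma_n)\to(\mu,\gamma)$ in law in $\cP(\Rd)\times\bar\Gamma$, with $\sup_n\E\cV(\mu_n)<\infty$. Let $F$ be lower semicontinuous on $\cP_2\times\bar\Gamma$ with $F\ge-C\cV^{1/2}$. Then $\E F(\mu,\gamma)\le\liminf_n\E F(\mu_n,\gamma_n)$.
\end{lemma}

\begin{proof}
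The function $F+\varepsilon\cV$, extended by $+\infty$ outside $\cP_2$, is bounded below and has compact sublevel sets. Apply the portmanteau theorem to it and let $\varepsilon\downarrow0$.
\end{proof}

We also need uniqueness for \eqref{eq:Zakai} with random, possibly degenerate, Lipschitz coefficients. The proof combines the mollification used for superposition principles \cite{LSZ} with the energy estimate of Krylov and Rozovskii \cite{KR}.

\begin{lemma}\label{lem:unique}
Fix a control. Let $(\tilde\rho_t)_{t\le T}$ be an adapted, weakly continuous process of nonzero finite positive measures that solves \eqref{eq:Zakai}, with $\E\sup_t\tilde\rho_t(1)^2<\infty$. Then $\tilde\rho=\rho$.
\end{lemma}

\begin{proof}
By a cutoff argument, \eqref{eq:Zakai} extends to $\phi\in C_b^2$. Let $k$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, and let $k_\delta=\delta^{-d}k(\cdot/\delta)$. For $F\in\{b,a,\sigma^2,h\}$, evaluated at $\gamma_t$, put
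\[
 \rho^\delta_t=\tilde\rho_t*k_\delta,\qquad F^\delta_t=\frac{(F\tilde\rho_t)*k_\delta}{\rho^\delta_t}.
\]
Then $\rho^\delta$ solves the Zakai equation with coefficients $F^\delta$. Each derivative of $k$ is bounded by a multiple of $k$. Hence each spatial derivative of $F^\delta$ has a deterministic bound, depending on $\delta$. By Jensen's inequality, $A^\delta:=a^\delta-\sigma^{2,\delta}(\sigma^{2,\delta})^\top\ge0$. Its square root $\sigma^{1,\delta}$ is Lipschitz in $x$, because $A^\delta$ has bounded second derivatives \cite[Theorem 5.2.3]{SV2}.

Let $(X^\delta,Z^\delta)$ solve \eqref{eq:XZ} with these coefficients, starting from $X_0+\delta\zeta$, where $\zeta\sim k$ is independent of everything else. We claim that
\begin{equation}\label{eq:repdelta}
 \rho^\delta_t(\phi)=\E[Z^\delta_t\phi(X^\delta_t)\mid\cG].
\end{equation}
Fix $m<-d/2-2$. The difference $\eta$ of the two sides lies in $H^{m+2}$, starts from zero, and solves $\mathrm d\eta=G\eta\dd t+\sum_jN_j\eta\dd Y^j$. Here
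\[
 N_j\eta=h_j^\delta\eta-\dv(\sigma_j^{2,\delta}\eta),\qquad
 G=\tfrac12\sum_jN_j^2+\tfrac12\dv(A^\delta\nabla\,\cdot\,)+G_1,
\]
and $G_1$ is a first-order operator with real $C_b^\infty$ coefficients.

Conjugate these operators by $(1-\Delta)^{m/2}$. Then $N_j$ becomes a first-order pseudodifferential operator $N$ for which $P=N+N^*$ has order zero. In $L^2$ this gives
\[
 \langle N^2v,v\rangle+\|Nv\|^2=\tfrac12\langle([P,N]+P^2)v,v\rangle\le C\|v\|^2 .
\]
The remaining part of $G$ becomes $\frac12\dv(A^\delta\nabla\,\cdot\,)$, which is nonpositive, plus a first-order operator with purely imaginary principal symbol. The latter has bounded symmetric part. Therefore
\[
 2\langle G\eta,\eta\rangle_{H^m}+\sum_j\|N_j\eta\|_{H^m}^2\le C_\delta\|\eta\|^2_{H^m}.
\]
It\^o's formula in $H^m$ and Gronwall's lemma give $\eta=0$, which proves \eqref{eq:repdelta}.

By \eqref{eq:repdelta} and Jensen's inequality,
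\[
 \E\big[Z_t^\delta|F_t^\delta-F|^2(X_t^\delta)\big]
 \le\E\iint|F(y)-F(x)|^2k_\delta(x-y)\dd x\dd\tilde\rho_t(y)\le C\delta^2 .
\]
Since $\E[1/Z_t^\delta]\le C$, the bounded errors $(F^\delta_t-F)(X_t^\delta)$ tend to zero in probability. The same holds for $\sigma^{1,\delta}-\sigma^1$, because the matrix square root is uniformly continuous. The limiting coefficients are Lipschitz, so Gronwall's lemma gives $X^\delta_t\to X_t$ in $L^2$, and then $Z_t^\delta\to Z_t$ in $L^1$. Let $\delta\downarrow0$ in \eqref{eq:repdelta}.
\end{proof}

\section{Viscosity solutions and optimality inequalities}\label{sec:visc}

Let $\mathcal D$ be the algebra of functionals $\Psi(\mu)=\Upsilon(\mu(\phi_1),\dots,\mu(\phi_n))$, with $\Upsilon$ a polynomial and $\phi_i\in C_c^\infty(\Rd)$. We have
\[
 \sA^\gamma\Psi(\mu)=\sum_i\partial_i\Upsilon\,\mu(\sL^\gamma\phi_i)+\frac12\sum_{i,l}\partial^2_{il}\Upsilon\,S(\mu,\phi_i)\cdot S(\mu,\phi_l),
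 \qquad \sA^\gamma\cV(\mu)=\mu(2b\cdot x+\operatorname{Trace}a).
\]
The first function is bounded and continuous on $\cP(\Rd)\times\bar\Gamma$. The second is continuous on $\cP_2\times\bar\Gamma$ and satisfies $|\sA^\gamma\cV|\le C_0\cV^{1/2}$. For $\Phi=\Psi\pm\varepsilon\cV$ and a constant control $\gamma$, Dynkin's formula and Lemma~\ref{lem:Fatou} give
\begin{equation}\label{eq:Dynkin}
 \lim_{t\downarrow0}t^{-1}\big(\E^\mu\Phi(\pi_t)-\Phi(\mu)\big)=\sA^\gamma\Phi(\mu).
\end{equation}

\begin{definition}[Viscosity solution]\label{def:visc}
Let $u:\cP_2\to\R$ satisfy $|u|\le C\cV^{1/2}$.
\begin{enumerate}
\item[(I)] $u$ is a \emph{subsolution} of \eqref{eq:HJB} if it is upper semicontinuous and
\[
 \lambda u(\mu)\le\inf_\gamma\{L(\mu,\gamma)+\sA^\gamma\Phi(\mu)\}
\]
at every global maximum point $\mu$ of $u-\Phi$, for all $\Phi=\Psi+\varepsilon\cV$ with $\Psi\in\mathcal D$ and $\varepsilon>0$.
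\item[(II)] $u$ is a \emph{supersolution} if it is lower semicontinuous and the reverse inequality holds at every global minimum point of $u-\Phi$, for all $\Phi=\Psi-\varepsilon\cV$ with $\Psi\in\mathcal D$ and $\varepsilon>0$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:WX}
These test functions are among those of \cite[Definition 3.6]{WX}. Hence the sub- and supersolutions in \cite[Theorem 5.1]{WX} satisfy Definition~\ref{def:visc}. Continuity in $\gamma$ is not assumed in \cite{WX}, where $L$ is uniformly $\cW_1$-Lipschitz. If $L(\delta_0,\cdot)$ is bounded, it can be arranged without changing the equation: replace $\Gamma$ by the closure of the set of triples $(b,\sigma^1,L)(\cdot,\gamma)$, which is compact by the Arzel\`a--Ascoli theorem.
\end{remark}

For a control $\gamma$ and a function $u$, write
\[
 J_t(\mu,\gamma;u)=\E^\mu\Big[\int_0^te^{-\lambda s}L(\pi_s,\gamma_s)\dd s+e^{-\lambda t}u(\pi_t)\Big].
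\]

\begin{proposition}[Optimality inequalities]\label{prop:opt}
Let $\lambda\ge0$, $\mu\in\cP_2$ and $T>0$.
\begin{enumerate}
\item[(a)] If $v$ is a supersolution, there is a control with $v(\mu)\ge J_t(\mu,\gamma;v)$ for all $t\le T$.
\item[(b)] If $u$ is a subsolution, then $u(\mu)\le J_t(\mu,\gamma;u)$ for every control and every $t\ge0$.
\end{enumerate}
\end{proposition}

The proof adapts the construction of solutions to martingale problems from the positive maximum principle \cite[Section 4.5]{EK}. See \cite{CK} for the link between martingale problems and viscosity solutions.

\begin{proof}
\textbf{Step 1.} (A transition kernel.) Fix $\alpha>\max(\lambda,2C_0)$ and $\nu\in\cP_2$. On $\cP_2\times\Gamma$, define
\[
 F_0=\Big(1-\frac\lambda\alpha\Big)v+\frac L\alpha-v(\nu),\qquad
 F_1=\cV-\frac{\sA^\gamma\cV}{\alpha}-\cV(\nu),\qquad
 G_\Psi=\Psi-\frac{\sA^\gamma\Psi}\alpha-\Psi(\nu).
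\]
The function $v-\Psi+\varepsilon\cV$ has compact sublevel sets, so it attains its minimum. At a minimum point there is $\gamma$ with $L+\sA^\gamma\Psi-\varepsilon\sA^\gamma\cV-\lambda v\le0$. Comparing the minimum with the value at $\nu$, we get $F_0+\varepsilon F_1-G_\Psi\le0$ at that point. By scaling,
\begin{equation}\label{eq:sep}
 \inf\,(s_0F_0+s_1F_1+G_\Psi)\le0\qquad\text{for all }s_0,s_1>0,\ \Psi\in\mathcal D .
\end{equation}

Choose a sequence $(\phi_i)$ dense in $C_c^\infty$ for the $C_b^2$ norm. Let $(\Psi_i)$ enumerate the polynomials in the $\mu(\phi_i)$ with rational coefficients. For each $n$, the origin belongs to the closure of
\[
 \operatorname{conv}\operatorname{range}(F_0,F_1,G_{\Psi_1},\dots,G_{\Psi_n})+[0,\infty)^2\times\{0\}^n .
\]
Otherwise, separation would give $s_0,s_1\ge0$ and $\Psi$ for which the infimum in \eqref{eq:sep} is positive. Since $F_0+F_1$ is bounded below, we could add a small multiple of it and contradict \eqref{eq:sep}.

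Thus there are probability measures $P_n$ on $\cP_2\times\Gamma$ such that $P_n(F_0)$, $P_n(F_1)$ and $|P_n(G_{\Psi_i})|$, $i\le n$, are at most $1/n$. They are tight, because $F_1\ge\cV/2-\cV(\nu)$. By Lemma~\ref{lem:Fatou}, a limit $P_\nu$ satisfies
\[
 P_\nu(F_0)\le0,\qquad P_\nu(F_1)\le0,\qquad P_\nu(G_{\Psi_i})=0\quad\text{for all }i .
\]
These conditions define a Borel set of pairs $(\nu,P)$ with nonempty compact sections. We may therefore choose $\nu\mapsto P_\nu$ Borel \cite[Theorem 18.18]{Ke}.

\textbf{Step 2.} (Passage to continuous time.) Let $\mu_0=\mu$, and draw $(\mu_k,\gamma_k)$ from $P_{\mu_{k-1}}$ for $k\ge1$. Then
\[
 \Psi_i(\mu_k)-\alpha^{-1}\sum_{l=1}^k\sA^{\gamma_l}\Psi_i(\mu_l)
\]
is a martingale, $(1-C_0/\alpha)^k\cV(\mu_k)$ is a supermartingale, and
\begin{equation}\label{eq:chain}
 v(\mu)\ge\E\Big[\frac1\alpha\sum_{l=1}^k\Big(1-\frac\lambda\alpha\Big)^{l-1}L(\mu_l,\gamma_l)+\Big(1-\frac\lambda\alpha\Big)^kv(\mu_k)\Big].
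\end{equation}
Put $\pi^\alpha_t=\mu_{\lfloor\alpha t\rfloor}$, and choose $\gamma_0$ arbitrarily. The supermartingale gives compact containment and bounds $\E\cV(\pi_t^\alpha)$ on bounded time intervals. The martingales for $\Psi_i$ and $\Psi_i^2$ give Aldous' condition for $\Psi_i(\pi^\alpha)$. Hence, along a sequence $\alpha\to\infty$, the pair formed by $\pi^\alpha$ and $\mathrm dt\,\delta_{\gamma_{\lfloor\alpha t\rfloor}}$ converges in law.

Write the limit as $(\pi,\mathrm dt\,\gamma_t)$, where $\gamma$ is $\bar\Gamma$-valued and progressive for the filtration of the limit. Let $\PP$ be the underlying probability. For every $i$, the process
\[
 \Psi_i(\pi_t)-\int_0^t\sA^{\gamma_s}\Psi_i(\pi_s)\dd s
\]
is a martingale. Polynomials of degrees two and four give $\E|\pi_t(\phi_i)-\pi_s(\phi_i)|^4\le C_i|t-s|^2$, so $\pi$ is continuous. Lemma~\ref{lem:Fatou} and \eqref{eq:chain} now yield, for every $t$,
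\begin{equation}\label{eq:lim}
 v(\mu)\ge\E^{\PP}\Big[\int_0^te^{-\lambda s}L(\pi_s,\gamma_s)\dd s+e^{-\lambda t}v(\pi_t)\Big].
\end{equation}

\textbf{Step 3.} (Identification.) The martingale parts of $\pi(\phi_i)$ and $\pi(\phi_l)$ have covariation $\int_0^\cdot S(\pi_s,\phi_i)\cdot S(\pi_s,\phi_l)\dd s$. After rescaling, they form a continuous $\ell^2$-valued martingale. The representation theorem \cite[Theorem 8.2]{DZ} gives, on an extension, a $q$-dimensional Brownian motion $\beta$ for which \eqref{eq:KS} holds. Set
\[
 Y_t=\beta_t+\int_0^{t\wedge T}\pi_s(h)\dd s,\qquad
 p_t=\exp\Big(\int_0^t\pi_s(h)\cdot\mathrm dY_s-\frac12\int_0^t|\pi_s(h)|^2\dd s\Big),\qquad \Q=p_T^{-1}\PP .
\]
By Girsanov's theorem, this defines a control. By It\^o's formula, $p_t\pi_t$ solves \eqref{eq:Zakai} on $[0,T]$. Lemma~\ref{lem:unique} shows that $\pi$ is the filter \eqref{eq:rho} and that $\PP=\PP^\mu$ on $\cG_T$. So \eqref{eq:lim} proves (a).

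\textbf{Step 4.} (Subsolutions.) For $m\in\bar\Gamma$, the function $-u$ is a supersolution for the model with the single control value $m$ and cost $-L(\cdot,m)$. For a constant control, the law of the filter does not depend on the probability space. Hence (a) gives (b) for constant controls. The flow property extends (b) to adapted step controls with finitely many values. Every control is a limit in measure of such controls. Stability, \eqref{eq:mom} and Lemma~\ref{lem:Fatou}, applied to $-u$ and $-L$, complete the proof.
\end{proof}

\section{Propagation of maxima}\label{sec:prop}

Let $\fD$ be the space of operators $D=f\cdot\nabla+g$, where $f:\Rd\to\Rd$ and $g:\Rd\to\R$ are bounded and Lipschitz. We give it the norm $\|D\|=\sup|f|+\sup|g|$. Let $\fD_c$ be the subspace with coefficients in $C_c^\infty$. A function $g$ is identified with the operator of multiplication by $g$.

If $\xi_t$ is the flow of $f$, define, for $t\in\R$,
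\[
 e^{tD}\phi(x)=\exp\Big(\int_0^tg(\xi_s(x))\dd s\Big)\phi(\xi_t(x)),\qquad
 (T_t^D\mu)(\phi)=\frac{\mu(e^{tD}\phi)}{\mu(e^{tD}1)} .
\]
So $T^D_t$ transports $\mu$ along $f$, reweights it by means of $g$, and normalizes it. A set $\cK\subset\cP_2$ is \emph{$D$-invariant} if $T^D_t\cK\subset\cK$ for all $t\in\R$.

\begin{definition}\label{def:L}
$\fL$ is the smallest closed linear subspace of $(\fD,\|\cdot\|)$ that contains $D_1,\dots,D_q$ and is stable under conjugation. The last condition means that if $D,E\in\fL$, $E'\in\fD$ and $e^{sE'}=e^De^{sE}e^{-D}$ for all $s$, then $E'\in\fL$.
\end{definition}

\begin{remark}\label{rem:Lie}
If $D,E\in\fL$ have $C_b^\infty$ coefficients, so does $e^{tD}Ee^{-tD}$, and $t^{-1}(e^{tD}Ee^{-tD}-E)\to[D,E]$ in norm. Hence, for $(\sigma^2,h)\in C_b^\infty$, the space $\fL$ contains the closure of the Lie algebra generated by $D_1,\dots,D_q$. Definition~\ref{def:L} also covers Lipschitz coefficients.
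\end{remark}

\begin{hypothesis}\label{hyp:H}
One of the following holds.
\begin{enumerate}
\item[(A)] $\fD_c\subset\fL$, and there is $x_0\in\Rd$ such that $\sigma^1(x_0,\gamma)\ne0$ for all $\gamma\in\Gamma$.
\item[(B)] $C_c^\infty(\Rd)\subset\fL$, and $\sigma^1(x,\gamma)$ is invertible for all $(x,\gamma)\in\Rd\times\Gamma$.
\end{enumerate}
\end{hypothesis}

Both conditions on $\sigma^1$ pass from $\Gamma$ to $\bar\Gamma$.

\begin{definition}
A set $\cK\subset\cP_2$ is \emph{viable} if it is closed and, for each initial measure $\mu\in\cK$, there is a control such that $\pi_t\in\cK$ almost surely for each $t\in[0,1]$.
\end{definition}

\begin{proposition}\label{prop:inv}
A viable set $\cK$ is $D$-invariant for every $D\in\fL$.
\end{proposition}

\begin{proof}
Let $\mathfrak g$ be the set of $D\in\fD$ for which $\cK$ is $D$-invariant. It is stable under scalar multiplication and under conjugation.

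The position and the logarithmic weight in $e^{tD}$ form the flow of the bounded Lipschitz vector field $(x,z)\mapsto(f(x),g(x))$ on $\R^{d+1}$. Uniform convergence of positions and logarithmic weights implies $\cW_1$-convergence of the transformed measures. Gronwall's lemma, used with the Lipschitz constant of the limit, therefore shows that $\mathfrak g$ is closed. Likewise, the positions and logarithmic weights of $(e^{tD/n}e^{tE/n})^n$ converge uniformly to those of $e^{t(D+E)}$. So $\mathfrak g$ is a linear space.

It remains to show that $T_1^D\cK\subset\cK$ for $D=\sum_je_jD_j$ and every $e\in\R^q$. Here $f=\sigma^2e$ and $g=h\cdot e$. Fix $\mu\in\cK$ and a control that keeps the filter in $\cK$. Let
\[
 \Q^n=\exp\big(n\,e\cdot Y_{1/n}-n|e|^2/2\big)\,\Q .
\]
The density is $\cG$-measurable, so \eqref{eq:rho} is unchanged. Under $\Q^n$, the process $Y_t-net$ is a Brownian motion on $[0,1/n]$. For $s\le1$, \eqref{eq:XZ} gives
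\[
 X_{s/n}=X_0+\int_0^sf(X_{r/n})\dd r+O(n^{-1/2}),\qquad
 \log Z_{1/n}=\int_0^1g(X_{r/n})\dd r+O(n^{-1/2}),
\]
with errors measured in $L^2$. All moments of $Z_{1/n}$ are bounded uniformly in $n$. By Gronwall's lemma, $X_{1/n}-\xi_1(X_0)$ and $Z_{1/n}-(e^D1)(X_0)$ tend to zero in $L^2$. It follows from \eqref{eq:rho} that $\cW_1(\pi_{1/n},T_1^D\mu)\to0$ in $\Q^n$-probability. Since $\Q^n\sim\Q$, we have $\pi_{1/n}\in\cK$ almost surely. As $\cK$ is closed, $T_1^D\mu\in\cK$.
\end{proof}

Let $\cP^{(N)}$ be the closed set of probability measures supported on at most $N$ points, and put $\cP^{(\infty)}=\cP_2$.

\begin{theorem}[Maximum principle]\label{thm:max}
Let $\cK$ be a nonempty viable set.
\begin{enumerate}
\item[(a)] If $\fD_c\subset\fL$, then $\cK=\cP^{(N)}$ for some $N\in\{1,2,\dots,\infty\}$.
\item[(b)] Under Hypothesis~\ref{hyp:H}, $\cK=\cP_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
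In all cases, Proposition~\ref{prop:inv} shows that $\cK$ is $g$-invariant for every $g\in C_c^\infty$.

\textbf{Step 1.} (Reweighting.) We claim that
\begin{equation}\label{eq:supp}
 \mu\in\cK,\quad\nu\in\cP_2,\quad\supp\nu\subset\supp\mu\quad\Longrightarrow\quad\nu\in\cK .
\end{equation}
By density, it suffices to treat a finite sum $\nu=\sum_ip_i\delta_{x_i}$. Choose smooth $\chi_i\ge0$, supported in $B(x_i,r)$, with $\mu(\chi_i)=p_i$. For $g=\log(1+n\sum_i\chi_i)\in C_c^\infty$,
\[
 T_1^g\mu=\frac{\mu+n\sum_i\chi_i\mu}{1+n}\in\cK .
\]
Let $n\to\infty$ and then $r\downarrow0$.

\textbf{Step 2.} (Copies of the signal.) For $k\ge1$, let
\[
 \mathcal S_k=\Big\{(x_1,\dots,x_k)\in(\Rd)^k:\ \tfrac1k\textstyle\sum_i\delta_{x_i}\in\cK\Big\}.
\]
Repeated entries are allowed. This set is closed, and it is nonempty by \eqref{eq:supp}.

Fix $(x_1,\dots,x_k)\in\mathcal S_k$, and a control that keeps the filter started from $\frac1k\sum_i\delta_{x_i}$ in $\cK$. Let $(X^i,Z^i)$ solve \eqref{eq:XZ} from $x_i$, with this $(Y,\gamma)$ and with independent Brownian motions $B^i$. Then
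\[
 \rho_t(\phi)=\frac1k\sum_i\E[Z^i_t\phi(X^i_t)\mid\cG].
\]
Since $Z_t^i>0$, we have $X^i_t\in\supp\pi_t$ almost surely. By \eqref{eq:supp} and continuity of paths, almost surely
\begin{equation}\label{eq:particles}
 (X^1_t,\dots,X^k_t)\in\mathcal S_k\qquad\text{for all }t\in[0,1].
\end{equation}

\textbf{Step 3.} (Case (B).) Let $y_1,\dots,y_k\in\Rd$. Let $\chi\in C_c^\infty$ equal one on a ball containing all the $x_i$ and $y_i$. By an equivalent change of measure, give $B^i$ the bounded drift
\[
 n\,\chi(X^i_t)\,\sigma^1(X_t^i,\gamma_t)^{-1}(y_i-x_i),\qquad 0\le t\le1/n .
\]
As in Proposition~\ref{prop:inv}, $X^i_{1/n}\to y_i$ in probability under the new measures. By \eqref{eq:particles}, $(y_1,\dots,y_k)\in\mathcal S_k$. So $\cK$ contains all empirical measures, and these are dense in $\cP_2$.

\textbf{Step 4.} (Part (a).) Let $N$ be the supremum of $\#\supp\mu$ over $\mu\in\cK$. Then $\cK\subset\cP^{(N)}$. For each finite $k\le N$, \eqref{eq:supp} provides a measure in $\cK$ supported on exactly $k$ points. Any $k$-point set can be carried to any other by a composition of flows of $C_c^\infty$ vector fields; for $d=1$, match the points in increasing order. By Proposition~\ref{prop:inv} and \eqref{eq:supp}, $\cP^{(k)}\subset\cK$. Since $\cK$ is closed, $\cK=\cP^{(N)}$.

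\textbf{Step 5.} (Case (A).) Suppose that $N<\infty$. Choose points $x_1,\dots,x_{N-1}$ so that $x_0,\dots,x_{N-1}$ are distinct. Apply \eqref{eq:particles} to
\[
 (x_0,x_0,x_1,\dots,x_{N-1})\in\mathcal S_{N+1}.
\]
At every time the $N+1$ copies occupy at most $N$ points. By continuity, $X^1=X^2$ on a time interval $[0,\tau]$ with $\tau>0$ almost surely. But $B^1$, $B^2$ and $Y$ are independent, so the trace of the quadratic variation of $X^1-X^2$ on $[0,t]$ is at least $\int_0^t|\sigma^1(X^1_s,\gamma_s)|^2\dd s$. This is positive for every $t>0$, because $\sigma^1$ is continuous and does not vanish on $\{x_0\}\times\bar\Gamma$. The contradiction shows that $N=\infty$.
\end{proof}

\section{Strong comparison theorem and uniqueness}\label{sec:comp}

\begin{theorem}[Strong comparison]\label{thm:main}
Assume Hypotheses~\ref{hyp:coef} and~\ref{hyp:L}. Let $u^1$ be a subsolution and $u^2$ a supersolution of \eqref{eq:HJB}.
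\begin{enumerate}
\item[(a)] If $\lambda>0$, then $u^1\le u^2$.
\item[(b)] If $\lambda>0$ and Hypothesis~\ref{hyp:H} holds, then either $u^1<u^2$ everywhere or $u^1\equiv u^2$.
\item[(c)] If $\lambda>0$ and $\fD_c\subset\fL$, then, with no nondegeneracy condition on $\sigma^1$, the set $\{u^1=u^2\}$ is empty or equals $\cP^{(N)}$ for some $N\le\infty$.
\item[(d)] If $\lambda=0$, Hypothesis~\ref{hyp:H} holds and $u^1-u^2$ attains its supremum, then $u^1-u^2$ is constant.
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:WX}, part (a) recovers the comparison theorem of \cite{WX}. Parts (b)--(d) are the new conclusions.

\begin{proof}
\textbf{Step 1.} (A mean value inequality.) Put $w=u^1-u^2$, and fix $\mu$ and $T$. Take the control given by Proposition~\ref{prop:opt}(a) for $u^2$. Apply Proposition~\ref{prop:opt}(b) to $u^1$ with the same control. The running costs cancel, and
\begin{equation}\label{eq:mean}
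 w(\mu)\le e^{-\lambda t}\,\E^\mu w(\pi_t),\qquad 0\le t\le T .
\end{equation}

\textbf{Step 2.} (Weak comparison.) By \eqref{eq:mom} and \eqref{eq:mean}, $w(\mu)\le Ce^{-\lambda T}(\cV(\mu)+T^2)^{1/2}$. Letting $T\to\infty$ proves (a).

\textbf{Step 3.} (The contact set.) Let $M=0$ if $\lambda>0$, and let $M=\max w$ in case (d). Then $w\le M$, so $\cK=\{w=M\}$ is closed by upper semicontinuity. For $\mu\in\cK$, \eqref{eq:mean} with $T=1$ gives $\E^\mu w(\pi_t)\ge M$ for all $t\le1$. Hence $\pi_t\in\cK$ almost surely, and $\cK$ is viable. Theorem~\ref{thm:max} proves (b), (c) and (d).
\end{proof}

A confining drift forces the supremum in (d) to be attained.

\begin{corollary}[Liouville property]\label{cor:Liouville}
Assume Hypotheses~\ref{hyp:coef}, \ref{hyp:L} and~\ref{hyp:H}, and suppose that $b(x,\gamma)\cdot x\le C-\kappa|x|$ for some $\kappa>0$. Let $\lambda=0$. Let $u^1$ be a continuous subsolution for the cost $L-c_1$, and $u^2$ a continuous supersolution for the cost $L-c_2$. Then $c_1\le c_2$, and if $c_1=c_2$ then $u^1-u^2$ is constant.

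In particular, the ergodic equation $c=\inf_\gamma\{L+\sA^\gamma u\}$ has at most one solution $(c,u)$ with $u$ continuous, $|u|\le C\cV^{1/2}$ and $u(\delta_0)=0$.
\end{corollary}

\begin{proof}
For small $\eta>0$, the function $V=\exp(\eta\sqrt{1+|x|^2})$ satisfies $\sL^\gamma V\le C-\kappa'V$ with $\kappa'>0$. So there is a constant $R$ with the following property: for each compactly supported $\mu$ and all large $T$, we have $\E^\mu\cV(\pi_T)\le R$ under every control. For such $\mu$ and $T$, the proof of \eqref{eq:mean} gives a control with
\[
 w(\mu)+(c_1-c_2)T\le\E^\mu w(\pi_T)\le CR^{1/2},\qquad w=u^1-u^2 .
\]
Hence $c_1\le c_2$.

Let $c_1=c_2$. Compactly supported measures are dense and $w$ is continuous, so $M=\sup w$ is finite. Since $\PP^\mu(\pi_T\in K_{2R})\ge1/2$,
\[
 M-w(\mu)\ge\E^\mu[M-w(\pi_T)]\ge\tfrac12\big(M-\max_{K_{2R}}w\big).
\]
The left side can be made arbitrarily small. So $w$ attains $M$, and Theorem~\ref{thm:main}(d) applies.
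\end{proof}

\section{Application to partially observed diffusions}\label{sec:app}

Under the probability with density $Z_T$, the system \eqref{eq:XZ} becomes the signal--observation pair
\[
 \mathrm dX_t=b(X_t,\gamma_t)\dd t+\sigma^1(X_t,\gamma_t)\dd B_t+\sigma^2(X_t)\dd W_t,\qquad
 \mathrm dY_t=h(X_t)\dd t+\mathrm dW_t,
\]
with independent Brownian motions $B$ and $W$. We now examine which of these models satisfy strong comparison.

\begin{theorem}[Genericity]\label{thm:generic}
Let $d\ge1$ and $q\ge2$. Let $\mathcal R$ be the set of pairs $(\sigma^2,h)\in C_b^\infty(\Rd;\R^{d\times q}\times\R^q)$ for which the closure of the Lie algebra generated by $D_1,\dots,D_q$ contains $\fD_c$. Then $\mathcal R$ is a dense $G_\delta$ set. For every pair in $\mathcal R$, we have $\fD_c\subset\fL$.
\end{theorem}

\begin{proof}
The last assertion follows from Remark~\ref{rem:Lie}. For $E\in\fD_c$ and $\varepsilon>0$, let $U(E,\varepsilon)$ be the set of pairs whose Lie algebra contains an element at distance less than $\varepsilon$ from $E$. This set is open. The space $(\fD_c,\|\cdot\|)$ is separable. By Baire's theorem, it suffices to prove that each $U(E,\varepsilon)$ is dense.

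\textbf{Step 1.} (Localization.) The smooth map $(\sigma^2_1,\sigma^2_2):\Rd\to\R^{2d}$ has range of measure zero. After adding small constant vectors, we may assume that $\sigma^2_1$ and $\sigma^2_2$ have no common zero. Cover $\supp E$ by finitely many open balls such that, on the closure of each, $\sigma^2_j\cdot\ell>0$ for some $j\in\{1,2\}$ and some unit vector $\ell$. These inequalities persist on an open neighbourhood $\mathcal O$ of the given pair.

We show that $U(E,\varepsilon)$ is dense in $\mathcal O$. A finite intersection of open dense subsets of $\mathcal O$ is dense. So we may write $E$ as a finite linear combination and treat each term separately. By a partition of unity and symmetry, assume that $E$ is supported in one ball $\mathcal B$, and that $s:=\sigma^2_1\cdot\ell>0$ on $\overline{\mathcal B}$.

\textbf{Step 2.} (Polarization.) For $F=f\cdot\nabla+g$, let $F_\ell$ denote the function $f\cdot\ell$. Take $\chi\in C_c^\infty(\mathcal B)$ equal to one on $\supp E$, and put
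\[
 F=E-\tfrac12E_\ell\,\ell\cdot\nabla,\qquad F'=\chi\,\ell\cdot\nabla .
\]
Then
\[
 E=F_\ell F'+F'_\ell F=\tfrac12(F+F')_\ell(F+F')-\tfrac12(F-F')_\ell(F-F').
\]
After multiplying $F\pm F'$ by $s^{-1/2}$, we are reduced to the case $E=sF_\ell F$, where $F\in\fD_c$ is supported in $\mathcal B$.

\textbf{Step 3.} (An oscillating perturbation.) Fix a pair in $\mathcal O$ and an integer $r$. The reduction in Step 2 is made with the function $s$ of this pair, or of any nearby pair at which density is being checked. Let $m\ge r+2$ be a multiple of four, and put $\theta(x)=\ell\cdot x$. Replace $D_2$ by
\[
 \tilde D_2=D_2+k^{1-m}\cos(k\theta)\,s^{-m}F .
\]
As $k\to\infty$, the perturbation tends to zero in $C_b^r$. For a smooth function $\psi$,
\[
 [D_1,\psi F]=(\sigma_1^2\cdot\nabla\psi)F+\psi[D_1,F].
\]
Iterating this identity gives
\begin{align*}
 P_k&:=k^{-1}(\ad D_1)^m\tilde D_2=\cos(k\theta)F+R_k,\\
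 P_k'&:=k^{-2}(\ad D_1)^{m+1}\tilde D_2=-\sin(k\theta)\,sF+R_k' .
\end{align*}
The coefficients of $R_k$ and $R_k'$ are $O(1/k)$, and their first derivatives are $O(1)$, uniformly on $\Rd$.

Each term of a bracket is the product of a coefficient of one operator and a first derivative of a coefficient of the other. So the remainders contribute $O(1)$ to $[P_k,P_k']$, and
\[
 [P_k,P_k']=-k\big(\cos^2(k\theta)+\sin^2(k\theta)\big)sF_\ell F+O(1)=-kE+O(1).
\]
The operator $-k^{-1}[P_k,P_k']$ belongs to the Lie algebra of the perturbed pair. That pair therefore lies in $U(E,\varepsilon)$ for large $k$. Since $r$ is arbitrary, density follows.
\end{proof}

In particular, for $q\ge2$, every bounded Lipschitz pair $(\sigma^2,h)$ is a uniform limit of pairs in $\mathcal R$. The set $\mathcal R$ does not depend on $\Gamma$, $b$, $\sigma^1$, $L$ or $\lambda$.

\begin{corollary}\label{cor:iff}
Let $\lambda>0$, assume Hypothesis~\ref{hyp:coef}, and suppose that $\fD_c\subset\fL$; for example, let $q\ge2$ and $(\sigma^2,h)\in\mathcal R$. The following are equivalent.
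\begin{enumerate}
\item[(i)] The alternative \eqref{eq:SCP} holds for every cost satisfying Hypothesis~\ref{hyp:L}, every subsolution and every supersolution.
\item[(ii)] There is $x_0$ such that $\sigma^1(x_0,\gamma)\neq0$ for all $\gamma\in\Gamma$.
\end{enumerate}
The implication from (i) to (ii) holds without the assumption on $\fL$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(b) shows that (ii) implies (i). Suppose that (ii) fails. Take $L=0$, $u^1=0$ and $u^2=1-\mathbf 1_{\cP^{(1)}}$. By \eqref{eq:Dynkin}, $u^1$ is a subsolution. It suffices to show that the lower semicontinuous function $u^2$ is a supersolution. Let $u^2-\Phi$ have a global minimum at $\mu$, where $\Phi=\Psi-\varepsilon\cV$.

If $\mu\notin\cP^{(1)}$, then $\mu$ maximizes $\Phi$ on a weak neighbourhood. Since $\Phi$ is bounded above, there are $\phi_1,\dots,\phi_n\in C_c^\infty$ and $K>0$ such that $\mu$ is a global maximum point of
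\[
 \nu\mapsto\Phi(\nu)-K\sum_i\big(\nu(\phi_i)-\mu(\phi_i)\big)^4 .
\]
The quartic terms do not affect $\sA^\gamma$ at $\mu$. So \eqref{eq:Dynkin} gives $\sA^\gamma\Phi(\mu)\le0$.

If $\mu=\delta_x$, then $x$ maximizes $\psi(y)=\Phi(\delta_y)$. Choose $\gamma$ with $\sigma^1(x,\gamma)=0$. The chain rule gives $\sA^\gamma\Phi(\delta_x)=\sL^\gamma\psi(x)\le0$. In both cases the supersolution inequality holds.
\end{proof}

Hypothesis~\ref{hyp:H} can also be checked directly for nonsmooth coefficients.

\begin{example}
Let $g\not\equiv0$ be Lipschitz with compact support. Its translates span a dense subspace of $C_0(\Rd)$. Indeed, $\hat g$ is analytic and hence nonzero on a dense set, so a finite measure that annihilates all translates has zero Fourier transform.
\begin{enumerate}
\item[(1)] Let $\sigma^2$ be constant of rank $d$. Suppose that $\sigma^2e=0$ and $h\cdot e=g$ for some $e\in\R^q$. Conjugating $g$ by the flows of linear combinations of the $D_j$ gives all its translates. So (B) holds whenever $\sigma^1$ is invertible.
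\item[(2)] Let $q=2d+1$, $\sigma^2=(I_d,\ gI_d,\ 0)$ and $h=(0,\dots,0,g)$. Then $\fL$ contains all translates of $g$ and of $g\partial_1,\dots,g\partial_d$. Hence $\fD_c\subset\fL$.
\end{enumerate}
\end{example}

If $\sigma^2=0$, the operators $D_j$ commute and $\fL$ is finite-dimensional. Strong comparison can still hold. The next proof adapts the saturation argument of Duca and Nersesyan \cite{DN} for bilinear control systems.

\begin{proposition}
Let $\sigma^2=0$ and $\sigma^1=I_d$. Let $\omega\in(0,\infty)^d$ be such that $1,\omega_1,\dots,\omega_d$ are rationally independent. Suppose that the components of $h$ include $\cos(\omega\cdot x)$, $\sin(\omega\cdot x)$, and $\cos x_i$, $\sin x_i$ for $1\le i\le d$. Then Theorem~\ref{thm:main}(b),(d) and Corollary~\ref{cor:Liouville} hold with these conditions in place of Hypothesis~\ref{hyp:H}.
\end{proposition}

\begin{proof}
Let $\cK$ be nonempty and viable. We must show that $\cK=\cP_2$. By Steps 1--3 in the proof of Theorem~\ref{thm:max}, it suffices to prove that $\cK$ is $g$-invariant for every $g\in C_c^\infty$.

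Let $\mathcal C$ be the convex cone of functions $\psi\in C_b^\infty$ with $T_t^\psi\cK\subset\cK$ for all $t\ge0$. It contains the constants. By Proposition~\ref{prop:inv}, it contains the listed components of $h$ and their negatives. We claim that
\begin{equation}\label{eq:sat}
 \pm\psi\in\mathcal C\quad\Longrightarrow\quad|\nabla\psi|^2\in\mathcal C .
\end{equation}
Fix $\mu\in\cK$ and $t>0$. Start the filter from $T_n^\psi\mu$, keep it in $\cK$ until time $\tau=2t/n^2$, and then apply $T^\psi_{-n}$. The result lies in $\cK$. It is the normalization of
\[
 \phi\mapsto\E\big[Z_\tau e^{-n(\psi(X_\tau)-\psi(X_0))}\phi(X_\tau)\mid\cG\big],\qquad X_0\sim\mu .
\]
The exponent is bounded in modulus by $C(1+n|B_\tau|)$. It differs from $-n\nabla\psi(X_0)\cdot B_\tau$ by a term that tends to zero in probability. Also $Z_\tau\to1$ and $X_\tau-X_0\to0$ in every $L^p$, uniformly in the control. Finally,
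\[
 \E\big[e^{-n\nabla\psi(X_0)\cdot B_\tau}\mid X_0,\cG\big]=e^{t|\nabla\psi(X_0)|^2}.
\]
So these measures converge in probability to $T_t^{|\nabla\psi|^2}\mu$. This proves \eqref{eq:sat}.

Let $\Lambda$ be the set of $k\in\Rd$ such that $\cos(k\cdot x+\alpha)\in\mathcal C$ for all $\alpha$. Then $\Lambda=-\Lambda$. For $k,l\in\Lambda$, write $\psi_1+i\psi_2=e^{i(k\cdot x+\alpha)}+e^{il\cdot x}$. By \eqref{eq:sat},
\[
 |\nabla\psi_1|^2+|\nabla\psi_2|^2=|k|^2+|l|^2+2(k\cdot l)\cos\big((k-l)\cdot x+\alpha\big)\in\mathcal C .
\]
Thus $k\pm l\in\Lambda$ whenever $k\cdot l\neq0$. By induction, $\Lambda$ contains $n\omega+z$ for all integers $n\ge1$ and all $z\in\mathbb Z_{\ge0}^d$. These vectors have positive entries, so $\Lambda$ also contains their differences. It therefore contains the dense group $\mathbb Z\omega+\mathbb Z^d$.

By Fourier inversion, each $g\in C_c^\infty$ is a bounded pointwise limit of trigonometric polynomials with frequencies in $\Lambda$. Dominated convergence shows that $\cK$ is $g$-invariant.
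\end{proof}

Finally, we show that the restriction $q\ge2$ in Theorem~\ref{thm:generic} cannot be dropped.

\begin{proposition}\label{prop:q1}
Let $d=q=1$, $\lambda=1$, $b=0$ and $\sigma^1=1$. Let $(\sigma^2,h)$ be any pair in the open subset $\{\inf\sigma^2>0\}$ of $C_b^\infty$. Then \eqref{eq:SCP} fails for some bounded $\cW_1$-Lipschitz cost and some bounded continuous sub- and supersolution.
\end{proposition}

\begin{proof}
Put $\chi(x)=|x|\wedge1$. We first find $c>0$ such that, for every initial measure,
\begin{equation}\label{eq:spread}
 \pi_1(\chi)\ge c\quad\text{almost surely}.
\end{equation}
Let $\vartheta$ and $H$ be the primitives of $1/\sigma^2$ and $h/\sigma^2$ that vanish at zero. Put $M=\int_0^1\vartheta'(X_t)\dd B_t$ and $M'=\int_0^1H'(X_t)\dd B_t$. It\^o's formula gives
\[
 \vartheta(X_1)=\vartheta(X_0)+Y_1+M+O(1),\qquad
 \log Z_1=H(X_1)-H(X_0)-M'+O(1),
\]
with deterministic bounds on the errors. Let $\mathcal H=\cG\vee\sigma(X_0)$. Since $H\circ\vartheta^{-1}$ is Lipschitz, we can write $Z_1=\zeta e^\Xi$, where $\zeta>0$ is $\mathcal H$-measurable and $|\Xi|\le C(1+|M|+|M'|)$. The process $B$ is independent of $\mathcal H$ and the integrands are bounded. Hence $\E[e^{|\Xi|}\mid\mathcal H]\le C$.

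Fix a large $K$. According to the sign of $\vartheta(X_0)+Y_1$, one of the events $\{M>K\}$ and $\{M<-K\}$ forces $|X_1|>1$. Each of them has conditional probability at least $c_0>0$ given $\mathcal H$. Indeed, $\vartheta'$ is bounded above and away from zero, so a large constant drift added to $B$ gives the event conditional probability at least $1/2$. The corresponding density has bounded conditional second moment. By the Cauchy--Schwarz inequality,
\[
 \E[e^\Xi\chi(X_1)\mid\mathcal H]\ge c_0^2/C\ge c\,\E[e^\Xi\mid\mathcal H].
\]
Multiplying by $\zeta$ and conditioning on $\cG$ proves \eqref{eq:spread}.

Now set
\[
 L(\mu)=(c-\mu(\chi))^+,\qquad u^1=0,\qquad u^2(\mu)=\int_0^\infty e^{-t}\,\E^\mu L(\pi_t)\dd t .
\]
By stability, $u^2$ is bounded and continuous. By the flow property and \eqref{eq:Dynkin}, $u^2$ is a viscosity solution and $u^1$ is a subsolution. We have $u^2(\delta_0)>0$, since $L(\delta_0)=c$. On the other hand, \eqref{eq:spread} and the flow property give $L(\pi_t)=0$ for $t\ge1$. Hence $\E^\mu u^2(\pi_1)=0$, and $u^2$ vanishes at some measure.
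\end{proof}

\section{Conclusion}

For $q\ge2$ and generic smooth $(\sigma^2,h)$, the discounted HJB equation of the K-S equation satisfies strong comparison exactly when there is a point at which no control value makes $\sigma^1$ vanish. Without that condition, the only other possible contact sets are the sets $\cP^{(N)}$ with $N$ finite.

Several questions are left open. Genericity is meant in the sense of Baire, and we do not know whether $\mathcal R$ has interior points. Proposition~\ref{prop:q1} treats a scalar observation only for $d=1$. Corollary~\ref{cor:Liouville} gives uniqueness for the ergodic equation, but we have not addressed existence. Unbounded coefficients and control-dependent $\sigma^2$ or $h$ are not covered.

\end{document}
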